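# CLIENT-WISE GENERALIZATION IN FEDERATED LEARNING: MINIMAX RATES FOR THE QUANTILES OF RISK OVER UNPARTICIPATING CLIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated model is trained by $m$ clients with $n$ samples each, and is then used by other clients from the same meta-distribution. We determine the minimax rate for the upper quantiles of the excess risk of these unparticipating clients. For every class of VC dimension $d\ge2$ and $d/m\lesssim\alpha\le1/32$, the smallest excess risk that can be guaranteed to all but a fraction $\alpha$ of them is, up to absolute constants,
$$\min\Big\{1,\ \frac{\Delta}{\alpha}+\sqrt{\frac1n\ln\Big(1+\frac{d}{m\alpha^2}\Big)}\Big\},$$
where $\Delta$ is the average excess risk of the best hypothesis. For $\alpha\lesssim d/m$ nothing can be guaranteed. One learner attains this rate at all levels simultaneously, under every meta-distribution. The rate has a phase transition at $\alpha=\sqrt{d/m}$. Below it, every learner that pools the data, including empirical risk minimization, is polynomially suboptimal. We find the same transition for fast rates under a Bernstein condition, and we give a reduction from unparticipating to participating clients that covers unbounded losses.

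## 1 INTRODUCTION

In cross-device federated learning, most clients who use a model never help to train it. A standard description of this situation has two levels: client distributions are drawn from a meta-distribution, and each participating client draws samples from its own distribution (Yuan et al., 2022). Hu, Li and Liu (2023) asked whether unparticipating clients benefit from the trained model. For empirical risk minimization (ERM), they bounded the average excess risk of these clients by $O(1/\sqrt{mn}+1/\sqrt m)$, and by $\widetilde O(1/(mn)+1/m)$ under Bernstein conditions.

These bounds leave two matters unresolved. First, they do not improve with $n$, since one sample per client already gives the same order. Second, an average does not distinguish a small loss for everyone from a complete failure for a few. Both matters lead to the following question.

**How well can one model serve almost every client that took no part in training?**

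We answer this question up to absolute constants for every VC class. A fraction of order $d/m$ of the clients must be given up. If the clients share an optimal classifier in the class, all the others obtain an excess risk that vanishes with $n$. Our contributions are as follows.

- **The minimax rate.** Theorems 1 and 2 establish the rate in the abstract, with no logarithmic gap. The upper bound holds with high probability and makes no assumption on the meta-distribution.
- **Pooling and personalization.** With a shared optimal classifier, excess risk $\varepsilon$ on all but a fraction $\alpha$ of the clients costs $\Theta(d\ln(1/\alpha)/(\alpha\varepsilon^2))$ samples in total. Every learner that pools the data needs $\Omega(d/(\alpha^2\varepsilon^2))$. Personalization cannot improve our rate whenever that rate is below the local rate $\sqrt{d/n}$.
- **Fast rates.** Under a Bernstein condition, Theorems 3 and 4 give bounds that match up to logarithms, except in one regime described in Remark 4.
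- **Unbounded losses.** Theorem 5 transfers the distribution of risk from participating to unparticipating clients, for any quasi-convex loss and any training algorithm with values in the class.

Section 2 sets up the problem and states the minimax rate. Section 3 treats fast rates, and Section 4 treats unbounded losses. Section 5 discusses earlier work and the ideas we borrow, and Section 6 concludes. The proofs are in the appendix.

## 2 CLIENT-WISE RISK IN THE TWO-LEVEL DISTRIBUTION FRAMEWORK

Let $\mathcal H$ be a class of functions $\mathcal X\to\{-1,1\}$ with VC dimension $d\ge1$. Let $P$ be a meta-distribution over distributions on $\mathcal X\times\{-1,1\}$. The participating distributions $D_1,\dots,D_m$ are drawn independently from $P$, and client $i$ holds a dataset $S_i$ of $n$ independent draws from $D_i$. A learner maps $(S_1,\dots,S_m)$ to a classifier, which need not belong to $\mathcal H$. It is a *pooling* learner if it sees only the multiset of all $mn$ points. ERM on the usual federated objective is a pooling learner.

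Write $\mathcal L_D(f)=D(f(X)\ne Y)$, and let $\mathcal L_{S_i}$ be the empirical error on $S_i$. We compare each client with its own Bayes classifier:
$$\mathcal E_D(f)=\mathcal L_D(f)-\inf_{f'}\mathcal L_D(f'),\qquad \Delta=\inf_{h\in\mathcal H}\mathbb E_{D\sim P}\,\mathcal E_D(h).$$
Thus $\Delta$ collects the approximation error and the disagreement between clients about the best label. It vanishes if some $h^*\in\mathcal H$ is a Bayes classifier for all clients, however much their input distributions and noise levels differ.

**Definition 1** (Quantile risk). For $\alpha\in(0,1]$, let
$$Q_\alpha(f)=\inf\{t\ge0:\ P(\mathcal E_D(f)>t)\le\alpha\}.$$

Throughout, $\delta\in(0,1)$ and $\nu=d+\lceil\ln(200/\delta)\rceil$. The letters $c,C$ and the symbols $\lesssim,\asymp$ involve only absolute constants. We assume the usual measurability conditions.

**Theorem 1** (Upper bound for unparticipating clients). *There is a learner $\widehat f$, depending only on $\mathcal H$ and $\delta$, with the following property. For every $P$, $m$ and $n$, with probability at least $1-\delta$, simultaneously for all $\alpha\in[C\nu/m,1]$,*
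$$Q_\alpha(\widehat f)\le C\Bigg(\frac\Delta\alpha+\sqrt{\frac1n\ln\Big(1+\frac{\nu}{m\alpha^2}\Big)}\Bigg).$$

A *personalized* learner also sees $n$ samples of the new client and may return a different classifier to each client. Its quantile $Q_\alpha$ is taken over the new client and that client's samples.

**Theorem 2** (Lower bounds). *Let $\mathcal H$ be any class with $d\ge2$, let $\alpha\le1/32$, and let $\Delta_0\ge0$. For every possibly randomized learner of the stated kind, there is a meta-distribution with $\Delta\le\Delta_0$ under which the stated bound holds with probability at least $1/6$.*

*(a) For any learner,*
$$Q_\alpha\ge c\min\Big\{1,\ \frac{\Delta_0}{\alpha}+\sqrt{\frac1n\ln\Big(1+\frac d{m\alpha^2}\Big)}\Big\}.$$
*If $\alpha\le cd/m$, then $Q_\alpha=1$.*

*(b) For a pooling learner and $m\ge64d$,*
$$Q_\alpha\ge c\min\Big\{1,\ \frac1\alpha\sqrt{\frac d{mn}}\Big\}.$$

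*(c) For a personalized learner,*
$$Q_\alpha\ge c\min\Big\{1,\ \sqrt{\frac dn},\ \sqrt{\frac1n\ln\Big(1+\frac d{m\alpha^2}\Big)}\Big\}.$$

**Remark 1.** Take $\Delta=0$ and constant $\delta$. There are three regimes.

- For $\alpha\ge\sqrt{d/m}$, the rate is $\alpha^{-1}\sqrt{d/(mn)}$. In particular, once $m\ge Cd$, 99% of the unparticipating clients obtain the rate they would get from $mn$ samples of their own.
- For $d/m\lesssim\alpha\le\sqrt{d/m}$, the rate grows only logarithmically as $\alpha$ decreases. At $\alpha=Cd/m$ it is $\sqrt{\ln(m/d)/n}$, whereas pooling suffers $\min\{1,\sqrt{m/(dn)}\}$.
- For $\alpha\lesssim d/m$, no amount of local data helps.

**Remark 2.** For $\Delta=0$ and small $\alpha,\varepsilon$, the number of clients needed for $Q_\alpha\le\varepsilon$ is
$$m\asymp\frac d\alpha+\frac{d}{\alpha^2\,(e^{\Theta(n\varepsilon^2)}-1)}.\tag{1}$$
The total $mn$ is smallest at $m\asymp d/\alpha$ and $n\asymp\ln(1/\alpha)/\varepsilon^2$, a local sample size that does not depend on $d$. Part (c) shows that, whenever the rate of Theorem 1 is below $\sqrt{d/n}$, a client cannot improve it by contributing its data and receiving a model of its own.

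**The learner.** The first step trains a model on each *cohort* $K\subseteq[m]=\{1,\dots,m\}$. For integers $0\le u<v$, define
$$\psi_u(z)=\operatorname{sign}(z)(|z|-u)_+,\qquad\psi_{u,v}=\psi_u-\psi_v,\qquad b(u)=\sqrt{\nu m}\,e^{-u^2/8}.$$
Put $Z_i(h,h')=\sqrt n\,(\mathcal L_{S_i}(h)-\mathcal L_{S_i}(h'))$. For an absolute constant $C_0$, let $A(K)\in\mathcal H$ minimize
$$\operatorname{score}(h)=\max_{h'\in\mathcal H}\ \max_{0\le u<v}\Big\{\sum_{i\in K}\psi_{u,v}(Z_i(h,h'))-C_0\big(b(u)+\nu v\big)\Big\}.\tag{2}$$
Ties are broken by a fixed rule that ignores the order of the clients. The second step takes pointwise lower medians:
$$f_T=\operatorname{med}\{A(K):K\subseteq T\},\qquad\widehat f=\operatorname{med}\{f_{[j]}:\lceil m/2\rceil\le j<m\}.\tag{3}$$
For binary predictions, (3) is the binomial bagging rule of Hanneke and Shaeiri (2026).

**Remark 3.** Pooling fails because the noise of many indifferent clients can drown the evidence of a few clients to whom a prediction matters. The lower threshold $u$ in (2) suppresses this noise. The upper threshold $v$ limits the influence of clients who disagree with the best hypothesis.

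## 3 FAST RATES FOR UNPARTICIPATING CLIENTS

We now allow $\mathcal H$ to be misspecified, and compare with a hypothesis that is best in the class for every client.

**Assumption 1** (Bernstein condition). There are $h^*\in\mathcal H$, $B\ge1$ and $\beta\in[0,1]$ such that, for $P$-almost every $D$ and all $h\in\mathcal H$,
$$\mathcal L_D(h)\ge\mathcal L_D(h^*),\qquad D(h\ne h^*)\le B\big(\mathcal L_D(h)-\mathcal L_D(h^*)\big)^\beta .$$
We set $0^0=1$, so for $\beta=0$ only the first inequality is required.

Let $Q^*_\alpha$ be the quantile of Definition 1 with $\mathcal L_D(f)-\mathcal L_D(h^*)$ in place of $\mathcal E_D(f)$.

For a dataset and a pair $(h,h')$, let $M$ be the number of points on which the two hypotheses disagree. Let $W$ be the number of errors of $h$ minus the number of errors of $h'$. For a power of two $\lambda\in[1,n]$ and $x\in[n]$, let $c_{\lambda,x}(h,h')$ count the participating clients with $\lambda\le M<2\lambda$ and $W\ge x$. We use the learner
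$$\widetilde h\in\arg\min_{h\in\mathcal H}\ \max_{h',\lambda,x}\Big\{\sqrt{c_{\lambda,x}(h,h')}-\sqrt{c_{\lambda,x}(h',h)}\Big\},\tag{4}$$
which has no tuning parameter. Write $\Lambda=\ln(emn)$.

**Theorem 3** (Fast rates). *Under Assumption 1, with probability at least $1-\delta$, for all $\alpha\in[C\nu\Lambda^2/m,1]$,*
$$Q^*_\alpha(\widetilde h)\le C\Lambda^3\min\Big\{\frac1\alpha\Big(\frac{B\nu}{mn}\Big)^{\frac1{2-\beta}},\ \ \Big(\frac Bn\Big)^{\frac1{2-\beta}}\Big(\frac\nu{\alpha m}\Big)^{\frac\beta{2-\beta}}+\frac1n\Big\}.$$

**Theorem 4** (Lower bound for fast rates). *Let $d\ge2$, $\beta\in[0,1]$ and $\alpha\le1/32$. For every learner there is a meta-distribution satisfying Assumption 1 with $B=2$ such that, with probability at least $1/6$,*
$$Q^*_\alpha\ge c\min\Big\{1,\ \ \frac1\alpha\Big(\frac d{mn}\Big)^{\frac1{2-\beta}},\ \ \Big(\frac1n\Big)^{\frac1{2-\beta}}\Big(\frac d{\alpha m}\Big)^{\frac\beta{2-\beta}}\Big\}.$$
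*For a pooling learner and $m\ge64d$, the last term can be removed from the minimum.*

**Remark 4.** For $\beta=1$, both nontrivial terms equal $d/(\alpha mn)$. For every $\beta<1$ they cross at $\alpha=\sqrt{d/m}$, the same point as in Theorem 1.

For $B=2$ and $\alpha$ in the range of Theorem 3, the two theorems match up to logarithms, with one exception. The exception is when $0<\beta<1$, $\alpha<\sqrt{d/m}$, and the last term of Theorem 4 is below $1/n$. This requires $m>dn^{2(1-\beta)/\beta}$, and we do not determine the rate there. The formula does need some correction in that regime, because for $n=1$ every learner can be simulated by a pooling learner.

## 4 LEARNING RATES FOR UNBOUNDED LOSSES

The guarantee for the vote (3) is not specific to classification. In this section $\mathcal H$ is real-valued, and its subgraphs $\{(x,y):y<h(x)\}$ have VC dimension at most $d$.

Clients are i.i.d. random elements $\omega$, which may include a distribution, a dataset and unobserved variables. Client $\omega$ evaluates a predictor by
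$$R_\omega(f)=\int\ell_\omega(f(x),z)\,d\mu_\omega(z),\qquad z=(x,y).$$
Here $\mu_\omega$ is a finite measure, and $\ell_\omega(\cdot,z):\mathbb R\to[0,\infty)$ is quasi-convex, meaning that its sublevel sets are intervals. Let $A$ be any deterministic algorithm with values in $\mathcal H$ that ignores the order of the clients.

Fix $\kappa\ge1$ and thresholds $\tau_s(\omega)\ge0$ for the integers $s\ge\nu$. Call a cohort $K$ *served* if
$$\#\{i\in K:R_{\omega_i}(A(K))>\tau_s(\omega_i)\}\le\kappa s\qquad\text{for all }s\ge\nu.$$

**Theorem 5** (From participating to unparticipating clients). *Let $m\ge2$. Suppose that, for each $k\le m$, a cohort of $k$ independent clients is served with probability at least $1-\rho$. Then, with probability at least $1-64\rho-2e^{-\nu}$, the predictor (3) satisfies*
$$\mathbb P_\omega\big(R_\omega(\widehat f)>12\tau_s(\omega)\big)\le C\kappa s/m\qquad\text{for all }s\ge\nu,$$
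*where $\omega$ is a new client.*

**Corollary 1** (Regression with sub-Weibull noise). *Let $Y=h^*(X)+\xi$ with $h^*\in\mathcal H$. Given the client and $X$, suppose that $\xi$ has mean zero and $\mathbb P(|\xi|>t)\le2\exp(-(t/\sigma_0)^\gamma)$ for some $\gamma>0$. Let $A$ be least squares over $\mathcal H$, assumed to attain its minimum. With probability at least $1-\delta$, for every $\alpha\in[C\nu/m,1]$, a new client with $n$ new inputs satisfies*
$$\frac1n\sum_{j=1}^n(\widehat f-h^*)^2(X_j)\le C_\gamma\,\frac{\sigma_0^2\,\nu\Lambda\ln^{2/\gamma}(emn/\delta)}{\alpha mn}$$
*with probability at least $1-\alpha$. The constant $C_\gamma$ depends only on $\gamma$.*

**Remark 5.** The corollary needs no boundedness, convexity or small-ball condition on $\mathcal H$. It measures error on new inputs because, without moment conditions, the population error can be infinite.

## 5 RELATED WORK

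Table 1: Excess risk on all but a fraction $\alpha$ of the unparticipating clients, at constant confidence and in the ranges stated above. The first two rows follow from average bounds by Markov's inequality.

| Reference | Assumption | Rate | Lower bound |
|---|---|---|---|
| Hu et al. (2023) | None | $(\Delta+\sqrt{d/m})/\alpha$ | None |
| Hu et al. (2023) | Assumption 1, $\beta=1$ | $\widetilde O(d/(\alpha m))$ | None |
| Theorems 1, 2 | None | $\Delta/\alpha+\sqrt{\ln(1+d/(m\alpha^2))/n}$ | Matches up to constants |
| Theorems 3, 4 | Assumption 1, $\beta=1$ | $\widetilde O(d/(\alpha mn))$ | Matches up to logarithms |

**Guarantees for most unseen domains.** Dwork, Hu and Shao (2025) assume that some hypothesis has error below a common threshold on every domain. They characterize, up to logarithms, the number of domains needed to nearly meet that threshold on most new domains, given accurate error estimates on each training domain. Dwork, Ghasemi and Hu (2026) reduce the total number of samples for this objective to $\widetilde O(d/(\alpha\varepsilon^2))$, for a learner that chooses where to sample. They also show that a small target sample does not help in their adversarial model.

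These are the closest results that we know. When $\Delta=0$ and all Bayes risks are equal, their objective agrees with ours, and that budget corresponds up to logarithms to one corner of the tradeoff (1). When noise levels differ, a common threshold is set by the noisiest client and does not control the excess risk of the others. Theorems 1 and 2 give the excess risk for every $(m,n)$, including the exact logarithm.

**Multitask learning.** Hanneke and Kpotufe (2022) study Assumption 1 for a fixed target task, related to the sources through transfer exponents. They prove that adaptation can be impossible by hiding informative tasks among noisy ones, an idea that our lower bounds also use. Hanneke and Xu (2026) extend this to large local samples and give an instance on which pooling is suboptimal. We assume no transfer relation, and we evaluate one model across a population of unseen clients.

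**Techniques.** Factors of the form $\ln(1+p/s^2)$ are familiar from sparse detection and functional estimation (Baraud, 2002; Collier et al., 2017), as is thresholding in sparse mixtures (Donoho and Jin, 2004). Estimation by pairwise tests goes back to Le Cam and Birgé (see Birgé, 2006). Here the thresholded tests must hold uniformly over a VC class without logarithmic loss, which we obtain from a label coupling and chaining.

Montasser (2026) and Hanneke and Shaeiri (2026) proved that bagging attains optimal VC rates in adversarially robust learning. Their realizable arguments correspond to zero thresholds in Theorem 5. We follow the leave-one-out argument of Hanneke and Shaeiri and the martingale argument of Aden-Ali et al. (2023). Our addition is to replace a single misclassified witness by a random witness weighted by the loss, which permits positive thresholds and unbounded losses.

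## 6 CONCLUSION

For VC classes we have determined how well one model can serve all but a fraction $\alpha$ of the unparticipating clients. A fraction of order $d/m$ cannot be served. Below the level $\sqrt{d/m}$, an optimal learner must use the grouping of samples by client. Our learners are statistical constructions, and we make no claim about their computation or communication. Efficient versions, and the regime left open in Remark 4, remain to be studied.

## A PROOF OF THEOREM 1

We may assume $m\ge\nu$. The last step uses Theorem 5, whose proof in Appendix D uses only Lemma 1 from this appendix. For integers $s\ge\nu$, put
$$r_s=\sqrt{\ln(1+\nu m/s^2)},\qquad\tau_s=5\big(\sqrt n\,r_s+mn\Delta/s\big).$$
Both $sr_s$ and $s\tau_s$ are nondecreasing in $s$, and $\tau_\nu\ge1$.

### A.1 SEPARATING SIGNAL FROM NOISE

For a client $D$, let $\bar y(x)=\mathbb E_D[Y\mid X=x]$. We generate each label as follows. Draw an independent fair sign $\sigma$. With probability $|\bar y(X)|$ set $Y=\operatorname{sign}\bar y(X)$, and otherwise set $Y=\sigma$. This gives the correct law. Define
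$$N_i(f)=\#\{j:\ Y_{ij}\ne\sigma_{ij},\ f(X_{ij})\ne Y_{ij}\},\qquad G_i(f)=2N_i(f)/\sqrt n.$$
Since $\mathcal E_D(f)=\mathbb E_D[|\bar y|\mathbf 1\{f\ne\operatorname{sign}\bar y\}]$, for a fixed $f$ we have
$$N_i(f)\mid D_i\ \sim\ \mathrm{Bin}\big(n,\mathcal E_{D_i}(f)/2\big).\tag{5}$$

Fix $h^\circ\in\mathcal H$ with $\mathbb E\,\mathcal E_D(h^\circ)\le\Delta+1/(m\sqrt n)$, and put
$$V_i(h)=\frac1{2\sqrt n}\sum_j\sigma_{ij}(h^\circ-h)(X_{ij}).$$
The identities $\mathbf 1\{h\ne Y\}=(1-Yh)/2$ and $Y=\sigma+2Y\mathbf 1\{Y\ne\sigma\}$ give
$$Z_i(h,h^\circ)=V_i(h)+G_i(h)-G_i(h^\circ).\tag{6}$$

### A.2 BOUNDING THE NOISE

**Lemma 1** (Standard chaining). *Consider a binary class of VC dimension at most $d$ on a finite list of points. Let $\varrho(h,h')^2$ be the fraction of the points on which $h\ne h'$. Suppose a process $F$ satisfies $\mathbb Ee^{\lambda(F(h)-F(h'))}\le e^{\lambda^2w\varrho(h,h')^2/2}$ for all real $\lambda$. For $\epsilon\in(0,1]$, there is a map $\pi$ into a set of at most $(C/\epsilon)^{2d}$ hypotheses such that, for each $y\ge1$, with probability at least $1-e^{-y}$,*
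$$\sup_h|F(h)-F(\pi h)|\le C\epsilon\sqrt{w\,(d\ln(e/\epsilon)+y)}.$$
*For $\epsilon=1$, the map $\pi$ can be any constant map.*

*Proof.* By Haussler (1995), the class has an $\epsilon$-net in $\varrho$ of size at most $(C/\epsilon)^{2d}$ for every $\epsilon\le1$. Take nets at the scales $\epsilon2^{-l}$, $l\ge0$, and link each point to a nearest point of the preceding net. Let $\pi h$ be the end of the chain that starts at $h$. By a union bound, outside probability $e^{-y-l}$, all links from level $l\ge1$ have increments at most $C\epsilon2^{-l}\sqrt{w(d\ln(e2^l/\epsilon)+y+l)}$. Sum over $l$. ∎

**Lemma 2.** *For a cohort of $k\le m$ clients, with probability at least $1-e^{-\nu}$, the following hold for all $h\in\mathcal H$.*

*(a) $|\sum_i\psi_u(V_i(h))|\le C(b(u)+\nu(1+u))$ for all integers $u\ge0$.*

*(b) Fewer than $\nu$ clients have $|V_i(h)|>U$, where $U=Cr_\nu\ge1$.*

*Proof.* Condition on the inputs.

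(a) Fix $u$ and let $F(h)=\sum_i\psi_u(V_i(h))$. The variable $\psi_u(V_i(h))-\psi_u(V_i(h'))$ is symmetric, and its absolute value is at most $|V_i(h)-V_i(h')|$. Its moment generating function is therefore at most $\mathbb E\cosh(\lambda(V_i(h)-V_i(h')))$. By independence, Lemma 1 applies with $w=m$. Taking $\epsilon=e^{-u^2/4}$ and $y=\nu+u+3$ gives
$$\sup_h|F(h)-F(\pi h)|\lesssim(1+u)e^{-u^2/4}\sqrt{\nu m}\lesssim b(u).$$

For fixed $h$ we have $\mathbb P(|V_i|>x)\le2e^{-x^2/2}$. Hence, for $0\le\lambda\le1+u$,
$$\mathbb E\cosh(\lambda\psi_u(V_i))-1=\int_0^\infty\lambda\sinh(\lambda x)\,\mathbb P(|V_i|>u+x)\,dx\le2\lambda^2e^{-u^2/2}\int_0^\infty xe^{x-x^2/2}dx.$$
It follows that $|F(h)|\le C\lambda me^{-u^2/2}+y'/\lambda$ outside probability $2e^{-y'}$. Take $y'=C\nu(1+u)^2$, large enough that a union bound over the range of $\pi$ fails with probability at most $e^{-\nu-u-3}$. The choice $\lambda=\min\{1+u,\sqrt{y'e^{u^2/2}/m}\}$ then gives
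$$\sup_h|F(\pi h)|\lesssim\sqrt{my'}\,e^{-u^2/4}+\frac{y'}{1+u}\lesssim b(u)+\nu(1+u).$$
The failure probabilities, summed over $u$, total less than $e^{-\nu}/2$.

(b) There are at most $(2em/\nu)^\nu$ ways to choose a set $I$ of $\nu$ clients and signs $(\epsilon_i)_{i\in I}$. Each process $\sum_{i\in I}\epsilon_iV_i(h)$ vanishes at $h^\circ$. Apply Lemma 1 to it at scale $1$, with $w=\nu$ and $y=\nu\ln(2em/\nu)+\nu+1$. Outside probability $e^{-\nu-1}$, we obtain $\sum_{i\in I}|V_i(h)|\le C\nu r_\nu$ for all $I$ and $h$. ∎

### A.3 PARTICIPATING CLIENTS

**Lemma 3.** *For a cohort $K$ of at most $m$ clients, with probability at least $1-2e^{-\nu}$,*
$$\#\{i\in K:N_i(A(K))>\tau_s\}\le Cs\qquad\text{for all }s\ge\nu.$$

*Proof.* **Step one.** Put $a=m\sqrt n\,\Delta+1$. By (5), the independent variables $\min\{1,\nu G_i(h^\circ)/a\}$ have total mean at most $\nu$. By Chernoff's bound, their sum is at most $3\nu$ outside probability $e^{-\nu}$. Since $\min\{g,y\}\le(a/\nu+y)\min\{1,\nu g/a\}$ for $g,y\ge0$, on this event
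$$\sum_i\min\{G_i(h^\circ),y\}\le3a+3\nu y\qquad\text{for all }y\ge0.\tag{7}$$
Assume (7) and the conclusions of Lemma 2.

**Step two.** The function $\psi_{u,v}$ is odd, nondecreasing, 1-Lipschitz and bounded by $v$. Define
$$\Gamma_{u,v}(h)=\sum_i\big[\psi_{u,v}(V_i(h)+G_i(h))-\psi_{u,v}(V_i(h))\big],$$
a sum of nonnegative terms. By (6), (7) and Lemma 2(a), there is an absolute constant $C_0$ such that
$$\Big|\sum_i\psi_{u,v}(Z_i(h,h^\circ))-\Gamma_{u,v}(h)\Big|\le C_0(b(u)+\nu v)+3a\tag{8}$$
for all $h,u,v$. This is the constant used in (2).

Since $Z_i(h^\circ,h)=-Z_i(h,h^\circ)$ and $\Gamma_{u,v}\ge0$, inequality (8) gives $\operatorname{score}(h^\circ)\le3a$. Hence $\widehat h=A(K)$ also has score at most $3a$. Testing $\widehat h$ against $h^\circ$ and using (8) again yields
$$\Gamma_{u,v}(\widehat h)\le2C_0(b(u)+\nu v)+6a.\tag{9}$$

**Step three.** Let $x>0$ and $v=\lceil U+2u+x\rceil$. On $[-v,v]$, the function $\psi_{u,v}$ has slope one outside an interval of length $2u$. So each client with $|V_i(\widehat h)|\le U$ and $G_i(\widehat h)\ge2u+x$ contributes at least $x$ to $\Gamma_{u,v}(\widehat h)$. By (9) and Lemma 2(b),
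$$\#\{i:G_i(\widehat h)\ge2u+x\}\lesssim\nu+\frac{b(u)+\nu(U+u)+a}{x}.\tag{10}$$

Choose $u=\lfloor4r_s\rfloor$ and $x=r_s+m\sqrt n\,\Delta/s$. We bound the numerator term by term.

- If $r_s<1/4$, then $\nu m/s^2\le2r_s^2$, so $b(u)\lesssim sr_s$.
- If $r_s\ge1/4$, then $u\ge2r_s$, so $b(u)\le\sqrt{\nu m}\,e^{-r_s^2/2}\le s\le4sr_s$.
- We have $\nu u\le4sr_s$ and $1+\nu U\lesssim\nu r_\nu\le sr_s$.

The numerator in (10) is thus at most $Csx$, and the count is at most $Cs$. Finally, $N_i(\widehat h)>\tau_s$ implies $G_i(\widehat h)>10x\ge2u+x$. ∎

### A.4 UNPARTICIPATING CLIENTS

Let a client $\omega$ consist of its distribution, its data and its signs $\sigma$. Take $R_\omega(f)=N(f)$. This is the integral of the quasi-convex loss $\mathbf 1\{f(x)y\le0\}$ against the counting measure on the points with $Y\ne\sigma$.

Counts are integers, so Lemma 3 lets us apply Theorem 5 with thresholds $\lfloor\tau_s\rfloor$ and $\rho=2e^{-\nu}$. With probability at least $1-130e^{-\nu}\ge1-\delta$,
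$$\mathbb P_\omega\big(N(\widehat f)>12\lfloor\tau_s\rfloor\big)\le Cs/m\qquad\text{for all }s\ge\nu.\tag{11}$$
Fix such an $\widehat f$. We claim that
$$P\big(\mathcal E_D(\widehat f)\ge48\tau_s/n\big)\le C_1s/m\qquad\text{for all }s\ge\nu.\tag{12}$$

Suppose first that $\tau_s\ge1$. By (5) and Chebyshev's inequality, each $D$ in the event of (12) has $N(\widehat f)>12\tau_s$ with conditional probability at least $1/2$. So (12) follows from (11).

Now suppose that $\tau_s<1$, and let $s'$ be the smallest index with $\tau_{s'}<1$. Then $\nu<s'\le s$ and
$$s'/2\le s'-1\le(s'-1)\tau_{s'-1}\le s\tau_s.$$
Applying (11) at $s'$ gives $\mathbb P_\omega(N(\widehat f)\ge1)\lesssim s\tau_s/m$. Each $D$ in the event of (12) has $N(\widehat f)\ge1$ with conditional probability at least $1-e^{-24\tau_s}\ge\tau_s/2$. This proves (12).

Finally take $s=\lfloor\alpha m/C_1\rfloor\ge\nu$. Then $Q_\alpha(\widehat f)\le48\tau_s/n$. Since $\ln(1+Cx)\le C\ln(1+x)$ for $C\ge1$, this is the stated bound. ∎

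## B PROOFS OF THEOREMS 2 AND 4

We use Assouad's argument in the following form. Let $\theta$ be uniform on $\{\pm1\}^k$, and suppose that flipping any one coordinate changes the law of the learner's observation by at most $1/4$ in total variation. Then each coordinate is guessed wrongly with probability at least $3/8$. Hence, for some fixed $\theta$,
$$\text{at least }k/8\text{ coordinates are wrong with probability at least }2/7.\tag{13}$$

Write $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Total variation is at most $H$. Also, $H^2$ is subadditive over sums of measures and over products of probability measures, and $H^2(\mu,\mu')\le\int(d\mu-d\mu')^2/d\mu'$.

### B.1 THE CONSTRUCTION

Let $x_0,\dots,x_k$ be shattered by $\mathcal H$, where $k=d-1$. Put $a=16\alpha\le1/2$ and $\zeta=2^{-11}k/m$. Let $D_j(p,g)$ be the distribution that produces $(x_j,\theta_j)$ with probability $g$, the input $x_j$ with a fair label with probability $p$, and $(x_0,1)$ otherwise.

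Given $w\in[a,1]$ and $t>0$, a client chooses $j\in[k]$ uniformly and is of one of three types:

- $D_j(p,g+t)$, with probability $a$;
- $D_j(p,g)$, with probability $w-a$;
- the point mass at $(x_0,1)$, with probability $1-w$.

A hypothesis with labels $(1,\theta)$ is a Bayes classifier for all clients, so $\Delta=0$ and $Q_\alpha=Q^*_\alpha$. On the event (13), clients of total mass at least $a/8=2\alpha$ have excess risk at least $t$. Hence $Q_\alpha\ge t$.

If $a\le\zeta$, take $p=g=0$, $w=a$ and $t=1$. A flip is detectable with probability at most $ma/k\le1/4$, so (13) applies and gives $Q_\alpha=1$. There is no label noise, so Assumption 1 holds. This proves parts (a) and (b) of Theorem 2, and Theorem 4, in this case.

Now let $a>\zeta$. Take $t\le1/4$ and
$$y=\frac\zeta{wn}\le1,\qquad p=\frac18\,y^{\frac\beta{2-\beta}},\qquad g=\frac18\,y^{\frac1{2-\beta}}.$$
Then $p\le g^\beta$ and $g^2/p=y/8$. Assumption 1 holds with $B=2$. Indeed, $p+g'\le2(g')^\beta$ for $g'\in\{g,g+t\}$, and an error at $x_0$ costs at least $1/2$.

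### B.2 ARBITRARY LEARNERS

Fix $j$. Let $\mu'_\pm$ and $\mu_\pm$ be the laws of $n$ samples from $D_j(p,g+t)$ and $D_j(p,g)$ when $\theta_j=\pm1$. The $\chi^2$ divergence of $D_j(p,g+t)$ from $D_j(p,g)$ is at most $2t^2/p+4t^2/3\le3t^2/p$. Therefore
$$H^2\big(a\mu'_\pm+(w-a)\mu_\pm,\ w\mu_\pm\big)\le\frac{a^2}w\big(e^{3nt^2/p}-1\big),\qquad H^2(w\mu_+,w\mu_-)\le\frac{wng^2}p=\frac\zeta8.$$
Choose
$$t^2=\min\Big\{\frac1{16},\ \frac p{3n}\ln\Big(1+\frac{\zeta w}{a^2}\Big)\Big\}.$$
By the triangle inequality, the two mixtures $a\mu'_\pm+(w-a)\mu_\pm$ are within $3\sqrt\zeta$ in $H$. A client chooses $j$ with probability $1/k$, so the full observations have $H^2\le9\zeta m/k\le1/16$. Thus (13) applies.

Taking $\beta=0$ and $w=1$ gives the square-root term of Theorem 2(a).

For Theorem 4, take $w=\min\{1,a^2/\zeta\}\ge a$. If $a^2\ge\zeta$, then $t\gtrsim\min\{1,a^{-1}(\zeta/n)^{1/(2-\beta)}\}$. If $a^2<\zeta$, then
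$$t\gtrsim\sqrt{p/n}\asymp n^{-\frac1{2-\beta}}(\zeta/a)^{\frac\beta{2-\beta}}.$$

For the term in $\Delta_0$, let $t=\min\{1,\Delta_0/(2\alpha)\}$. Let a fraction $2\alpha$ of the clients put mass $t$ on $(x_1,1)$, and another fraction $2\alpha$ put mass $t$ on $(x_1,-1)$. All remaining mass goes to $(x_0,1)$. Then $\Delta=2\alpha t\le\Delta_0$, and every classifier has $Q_\alpha\ge t$. The larger of the two lower bounds proves Theorem 2(a). ∎

### B.3 POOLING LEARNERS

Take $w=1$ and $t=\min\{1/4,g/a\}$. Among the pooled points at $x_j$, let $N_0$ count those with a fair label and $N_1$ count the others. Condition on all randomness except the fair labels at $x_j$. The number of positive labels at $x_j$ is then $\mathrm{Bin}(N_0,1/2)$ or $N_1+\mathrm{Bin}(N_0,1/2)$, according to $\theta_j$. Nothing else in the pooled multiset depends on $\theta_j$.

A unit shift changes a unimodal law, in total variation, by its largest atom. Here that atom is at most $(N_0+1)^{-1/2}$. So a flip has total variation at most $\mathbb E\min\{1,N_1/\sqrt{N_0+1}\}$.

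Let $\bar N=\mathbb EN_0=mnp/k$. We have $\operatorname{Var}N_0\le\bar N+\bar N^2k/m$ and $\mathbb EN_1\le2mng/k$. The event $N_0+1<\bar N/64$ is empty if $\bar N\le64$. Otherwise it has probability at most $4/\bar N+4k/m\le1/8$, by Chebyshev's inequality. The total variation is therefore at most
$$\frac18+\frac{8\,\mathbb EN_1}{\sqrt{\bar N}}\le\frac18+16\sqrt{\frac{mng^2}{kp}}=\frac14.$$
So (13) applies with $t\gtrsim\min\{1,\alpha^{-1}(d/(mn))^{1/(2-\beta)}\}$. This proves the last claim of Theorem 4 and, for $\beta=0$, Theorem 2(b). ∎

### B.4 PERSONALIZED LEARNERS

Now let every client draw its inputs uniformly from $d$ shattered points, and let $\theta\in\{\pm1\}^d$. With probability $a$, a client is informative, with $\mathbb E[Y\mid x_j]=t\theta_j$. Otherwise its labels are fair. Again $\Delta=0$. Put
$$y=nt^2=\min\Big\{n,\ \frac d{64},\ \frac12\ln\Big(1+\frac d{64ma^2}\Big)\Big\}.$$

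Let $L_\theta$ be the likelihood ratio of an informative dataset against a dataset with fair labels. Under fair labels, $\mathbb EL_\theta L_{\theta'}=(1+t^2\langle\theta,\theta'\rangle/d)^n$. For neighboring $\theta,\theta'$ this gives $\mathbb E(L_\theta-L_{\theta'})^2\le4ye^y/d$. A participating dataset has density $1-a+aL_\theta\ge1/2$, so it contributes at most $2a^2ye^y/d$ to $H^2$.

Suppose the new client is informative. Its own data contribute at most $2y/d$ to $H^2$. Using $ye^y\le e^{2y}-1$, the total is
$$H^2\le\frac{2y}d\,(1+ma^2e^y)\le\frac1{16}.$$
By (13), for some $\theta$, an informative new client has excess risk at least $t/8$ with probability at least $2/7$. The conditional probability of this event given the training data is therefore at least $1/8$ with probability at least $(2/7-1/8)/(7/8)>1/6$. In that case a fraction $a/8=2\alpha$ of the new clients is affected, and $Q_\alpha\ge t/8$. ∎

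## C PROOF OF THEOREM 3

Put $\eta=\nu\Lambda/m$. We may assume $\eta\Lambda\le1$. There are at most $2\Lambda$ values of $\lambda$.

**Step one: a population inequality.** The events counted in (4) induce at most $\Pi=(2emn)^{2d}n^2$ patterns on any $2m$ datasets. Let $c(E)$ be the number of participating datasets in such an event $E$. With probability at least $1-\delta$, all these events satisfy
$$\big|\sqrt{c(E)}-\sqrt{m\,\mathbb P(E)}\big|\le C\sqrt{\nu\Lambda}.\tag{14}$$
This is the classical relative deviation inequality, and we recall its proof. An independent count $c'$ satisfies $\mathbb E(\sqrt{c'}-\sqrt{m\mathbb P(E)})^2\le1$. So a deviation above $y+2$ forces $|c-c'|>y\sqrt{c+c'}$ with conditional probability at least $3/4$. By random swaps and Hoeffding's inequality, the latter occurs for some $E$ with probability at most $2\Pi e^{-y^2/2}$.

For a pair $(h,h^*)$ and a new client $D$, write
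$$p=D(h\ne h^*),\qquad g=\mathcal L_D(h)-\mathcal L_D(h^*),\qquad\theta=g/p\in[0,1],$$
with $\theta=0$ if $p=0$. Given $D$, we have $M\sim\mathrm{Bin}(n,p)$. Given $D$ and $M$, the variable $W$ is a sum of $M$ independent signs with mean $\theta$.

Let $E_\lambda=\{\lambda\le M<2\lambda\}$ and $w_\lambda=\mathbb P(E_\lambda)$. Since $\theta\ge0$, we have $\mathbb P(E_\lambda,W\le-x)\le\mathbb P(E_\lambda,W\ge x)$. By (14), the objective in (4) is at most $C\sqrt{\nu\Lambda}$ at $h^*$, and hence at $\widetilde h$. Fix $h=\widetilde h$ from now on. Applying (14) again gives, for all integers $x\ge1$,
$$\sqrt{\mathbb P(E_\lambda,W\ge x)}\le\sqrt{\mathbb P(E_\lambda,W\le-x)}+C\sqrt\eta.\tag{15}$$
By Hoeffding's inequality, $\mathbb P(E_\lambda,W\le-x)\le w_\lambda e^{-x^2/(4\lambda)}$.

**Step two: two consequences.** Let $k=\lceil3\sqrt\lambda\rceil$, and let $\phi$ clip to $[-k,k]$. Squaring (15) and summing over $x\le k$ gives
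$$\mathbb E[\phi(W)\mathbf 1_{E_\lambda}]\lesssim\sqrt\lambda\,(\sqrt{\eta w_\lambda}+\eta).$$

For a lower bound, condition on $D$ and on $M\in[\lambda,2\lambda)$. Write $W=V+2N$, where $V$ is a sum of $M$ fair signs and $N$ counts the negative signs that are flipped, each independently with probability $\theta$. Then $\mathbb E\phi(V)=0$ and $\phi(W)\ge\phi(V)$.

By symmetry and Chebyshev's inequality, $-k\le V\le0$ with probability at least $3/8$. On that event at least $\lambda/2$ signs are negative, and
$$\phi(W)-\phi(V)\ge\min\{N,k\}\ge k\big(1-(1-1/k)^N\big).$$
Given the fair signs, the right side has mean at least $k(1-e^{-\lambda\theta/(2k)})$. Consequently
$$\mathbb E\big[\min\{1,\sqrt\lambda\,\theta\}\mathbf 1_{E_\lambda}\big]\lesssim\sqrt{\eta w_\lambda}+\eta.\tag{16}$$

Next, use (15) with $x=\lceil2\sqrt{\lambda\Lambda}\rceil$ and sum over $\lambda$. This gives $\mathbb P(M\ge1,\,W\ge2\sqrt{\Lambda M})\lesssim\eta\Lambda$. Call $D$ *ordinary* if $ng^2\le64\Lambda p$. If $D$ is not ordinary, then by the inequalities of Chebyshev and Markov, $W\ge ng/2$ and $M\le4np$ hold together with probability at least $1/2$. They imply $M\ge1$ and $W\ge2\sqrt{\Lambda M}$. Hence
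$$P(D\text{ is not ordinary})\lesssim\eta\Lambda,\tag{17}$$
which is at most $\alpha/2$ in the stated range.

Put $g_1=(64\Lambda B/n)^{1/(2-\beta)}$ and $\lambda_1=n^2g_1^2/(16\Lambda)\ge4$. By Assumption 1, ordinary clients satisfy $g\le g_1$ and $np\le\lambda_1/4$.

**Step three: the first term.** Let $\bar g=\mathbb E[g\mathbf 1\{D\text{ ordinary}\}]$. Markov's inequality for $\mathrm{Bin}(n-1,p)$ gives
$$\mathbb E[M\theta\,\mathbf 1\{M\le2+2np\}\mid D]\ge ng/2.$$
If $D$ is ordinary and $M\le2+2np$, then $M\le\lambda_1$ and $M\theta^2\le130\Lambda$. On $E_\lambda$ this implies $M\theta\lesssim\sqrt{\Lambda\lambda}\min\{1,\sqrt\lambda\,\theta\}$. By (16) and the Cauchy–Schwarz inequality,
$$n\bar g\lesssim\sum_{\lambda\le\lambda_1}\sqrt{\Lambda\lambda}\,(\sqrt{\eta w_\lambda}+\eta)\lesssim\Lambda\sqrt{\eta\sum_{\lambda\le\lambda_1}\lambda w_\lambda}+\eta ng_1.$$
By Assumption 1, Jensen's inequality and (17),
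$$\sum_{\lambda\le\lambda_1}\lambda w_\lambda\le\mathbb E\min\{M,\lambda_1\}\le nB\bar g^\beta+C\eta n^2g_1^2.$$
Thus $\bar g\lesssim\Lambda\sqrt{\eta B\bar g^\beta/n}+\eta\Lambda g_1$. Since $\eta\Lambda\le1$, this gives $\bar g\lesssim(\eta\Lambda^2B/n)^{1/(2-\beta)}$. Markov's inequality and (17) yield $Q^*_\alpha\le2\bar g/\alpha$, which proves the first bound.

**Step four: the second term.** For $\beta=0$, inequality (17) already gives $Q_\alpha^*\le g_1$. Let $\beta>0$, $t\ge32\Lambda/n$ and $\lambda_0=n^2t^2/(256\Lambda)\ge4\Lambda$. For $\lambda\ge\lambda_0$, put
$$\theta_\lambda=B^{-1/\beta}\Big(\frac\lambda{8n}\Big)^{(1-\beta)/\beta},\qquad\gamma_\lambda=\min\{1,\sqrt\lambda\,\theta_\lambda\}.$$
Clients with $np\ge\lambda/8$ have $\theta\ge\theta_\lambda$. All other clients have $\mathbb P(E_\lambda\mid D)\le(e/8)^\lambda\le\eta$. So (16) gives $\gamma_\lambda(w_\lambda-\eta)\lesssim\sqrt{\eta w_\lambda}+\eta$, and hence $w_\lambda\lesssim\eta/\gamma_\lambda^2$.

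An ordinary client with $g>t$ has $np\ge4\lambda_0$, and so $M\ge np/2$ with probability at least $1/2$. Let $F_\lambda$ be the event that $D$ is ordinary, $g>t$, $M\ge np/2$, and $E_\lambda$ occurs. On $F_\lambda$ we have $\lambda\ge\lambda_0$ and $\theta\ge nt/(4\lambda)$, so $\min\{1,\sqrt\lambda\,\theta\}\ge\sqrt{\lambda_0/\lambda}$.

If $\gamma_\lambda=1$, then $\mathbb P(F_\lambda)\le w_\lambda\lesssim\eta$. Otherwise (16) gives
$$\mathbb P(F_\lambda)\lesssim\frac\eta{\gamma_\lambda}\sqrt{\frac\lambda{\lambda_0}}\le\frac\eta{\theta_{\lambda_0}\sqrt{\lambda_0}}.$$
Summing over $\lambda$ and adding (17), we obtain
$$P(g>t)\lesssim\eta\Lambda\Bigg(1+\Big(\frac{B(8n)^{1-\beta}}{\lambda_0^{(2-\beta)/2}}\Big)^{1/\beta}\Bigg).$$
This probability is at most $\alpha$ for
$$t=\frac{32\Lambda}n+C\sqrt\Lambda\,\Big(\frac Bn\Big)^{\frac1{2-\beta}}\Big(\frac{\eta\Lambda}\alpha\Big)^{\frac\beta{2-\beta}},$$
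which proves the second bound. ∎

## D PROOFS OF THE RESULTS WITH UNBOUNDED LOSSES

### D.1 PROOF OF THEOREM 5

We use one property of medians. For a quasi-convex loss, the predictions with strictly smaller loss than the median form an interval on one side of the median. So at least half of the voters have loss at least that of the median.

Call a set of clients *reliable* if at least $7/8$ of its subsets are served. Write $R_i=R_{\omega_i}$, and similarly $\ell_i$ and $\mu_i$.

**Step one: leaving one client out.** Fix a finite set $T$ of clients and $s\ge\nu$. Let
$$T_0=\{i\in T:\ T\setminus\{i\}\text{ is reliable and }R_i(f_{T\setminus\{i\}})>4\tau_s(\omega_i)\}.$$
We show that $|T_0|\le C_1\kappa s$.

For $i\in T_0$, let $w_i(z)$ be the loss of $f_{T\setminus\{i\}}$ at $z$, truncated at a level high enough that $4\tau_s(\omega_i)<\int w_i\,d\mu_i<\infty$. Let $\pi_i$ be the probability measure proportional to $w_i\,d\mu_i$, and set
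$$q_i(h)=\pi_i\{z:\ell_i(h(x),z)\ge w_i(z)\}.$$
Then $q_i(h)\le R_i(h)/\int w_i\,d\mu_i$. In particular, $q_i(h)\le1/4$ whenever $R_i(h)\le\tau_s(\omega_i)$.

Let $K$ be a uniformly random subset of $T$. Put $\epsilon_i=1$ if $i\notin K$ and $\epsilon_i=-1$ otherwise. The median property and Fubini's theorem give $\mathbb E[q_i(A(K))\mid i\notin K]\ge1/2$. By reliability,
$$\mathbb E\big[q_i(A(K))\mathbf 1\{K\text{ served}\}\mid i\notin K\big]\ge3/8.$$
If $K$ is served, then $\sum_{i\in T_0\cap K}q_i(A(K))\le|T_0\cap K|/4+\kappa s$. Therefore
$$\frac3{16}|T_0|-\frac18|T_0|-\kappa s\le\mathbb E\Big[\mathbf 1\{K\text{ served}\}\sum_{i\in T_0}\epsilon_iq_i(A(K))\Big]\le\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{i\in T_0}\epsilon_iq_i(h)\Big|.$$

Draw $z_i\sim\pi_i$ independently. By Jensen's inequality, the right side can only increase when $q_i(h)$ is replaced by $\mathbf 1\{\ell_i(h(x_i),z_i)\ge w_i(z_i)\}$. For fixed $z_i$, quasi-convexity makes this indicator the sum of the indicators that $h(x_i)$ lies in a lower ray and in a disjoint upper ray. Each of the two resulting binary classes has VC dimension at most $d$. Integrating the tail bound of Lemma 1 at scale $1$ shows that the right side is at most $C\sqrt{d|T_0|}$. Since $s\ge d$, we conclude that $|T_0|\le C_1\kappa s$.

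**Step two: high probability.** Let $J=\{\lceil m/2\rceil,\dots,m-1\}$. For $j\in J$, let $I_j$ indicate that $[j]$ is reliable and $R_{j+1}(f_{[j]})>4\tau_s(\omega_{j+1})$.

Condition on the unordered collection of the first $j+1$ clients and on $\omega_{j+2},\dots,\omega_m$. This determines $I_{j'}$ for all $j'>j$. By exchangeability and Step one, $I_j=1$ with conditional probability at most $C_1\kappa s/(j+1)$. Since $\sum_{j\in J}1/(j+1)\le1$, integrating in increasing order of $j$ gives
$$\mathbb E\exp\Big(\sum_jI_j\Big)\le e^{2C_1\kappa s}.$$

Let $p_j=\mathbb E[I_j\mid\omega_1,\dots,\omega_j]$. Integrating in the opposite order gives $\mathbb E\exp(\frac12\sum_jp_j-\sum_jI_j)\le1$. By the Cauchy–Schwarz inequality, $\mathbb E\exp(\frac14\sum_jp_j)\le e^{C_1\kappa s}$. Hence $\sum_jp_j\le C\kappa s$ outside probability $e^{-s}$. This holds for all $s\ge\nu$ outside probability $2e^{-\nu}$.

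By Markov's inequality, each $[j]$ is unreliable with probability at most $8\rho$. So, outside probability $64\rho$, at most $|J|/8$ of these sets are unreliable. Assume both events.

**Step three: the final median.** For a reliable $[j]$, the number $p_j$ is the probability that a new client has $R_\omega(f_{[j]})>4\tau_s(\omega)$. By Markov's inequality, outside a set of new clients of probability $8\sum_jp_j/|J|\lesssim\kappa s/m$, the set
$$J_\omega=\{j\in J:R_\omega(f_{[j]})\le4\tau_s(\omega)\}$$
has at least $3|J|/4$ elements. At each $z$, the median property gives at least $|J_\omega|-|J|/2\ge|J_\omega|/3$ indices in $J_\omega$ whose loss is at least that of $\widehat f$. Integrating over $z$,
$$R_\omega(\widehat f)\le\frac3{|J_\omega|}\sum_{j\in J_\omega}R_\omega(f_{[j]})\le12\tau_s(\omega).\qquad∎$$

### D.2 PROOF OF COROLLARY 1

Put $N=mn$ and $b=C_\gamma\sigma_0\ln^{1/\gamma}(emn/\delta)$. Fix a cohort of at most $m$ clients, and condition on their distributions and inputs. For $C_\gamma$ large enough, all noise variables are bounded by $b$ outside probability $\delta/200$, and each satisfies $|\mathbb E[\xi\mathbf 1\{|\xi|\le b\}]|\le b/N$.

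Let $v$ be the vector of values of $A(K)-h^*$ on the cohort. Least squares gives $\|v\|_2^2\le2\langle\xi,v\rangle$. When the noise is bounded by $b$, this implies $\|v\|_\infty\le2b\sqrt N$.

Round each coordinate of $v$ up to a multiple of $b/N$, obtaining $\bar v$. This vector is determined by at most $CN^{5/2}$ subgraph comparisons. By Sauer's lemma, it takes at most $(CN^{5/2})^d$ values. Let $\widetilde\xi$ be the noise after truncation at $b$ and centering. By Hoeffding's inequality, outside probability $e^{-\nu}\le\delta/200$, all these values satisfy $\langle\widetilde\xi,\bar v\rangle\le Cb\sqrt{\nu\Lambda}\,\|\bar v\|_2$.

On the two events together, we also have $\|\xi-\widetilde\xi\|_2\le b$, $\|v-\bar v\|_2\le b$ and $|\langle\xi,v-\bar v\rangle|\le b^2$. Hence
$$\|v\|_2^2\lesssim b\sqrt{\nu\Lambda}\,(\|v\|_2+b),\qquad\text{so}\qquad\|v\|_2^2\lesssim b^2\nu\Lambda.$$
Take $R_\omega(f)=\sum_{j\le n}(f-h^*)^2(X_j)$. The cohort is then served with $\kappa=1$ and $\tau_s=Cb^2\nu\Lambda/s$, outside probability $\rho=\delta/100$. Apply Theorem 5 with $s=\lfloor\alpha m/C\rfloor$ and divide by $n$. ∎
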